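# An Occlusion-Based Approach to Optimal Approximation in Multi-Agent Coverage Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $N$ agents in a planar mission space with obstacles so that the joint probability of detecting events is as large as possible. Submodularity gives performance guarantees in terms of the total curvature $c$ of the objective, the best polynomial-time ratio of this kind being $1-c/e$. We replace $c$ by an *occlusion curvature* $\kappa\le c$, which counts overlapping detections only where obstacles interfere with sensing, and give a randomized polynomial-time algorithm with ratio $1-\kappa/e-\varepsilon$. We also show that this dependence on $\kappa$ is optimal unless NP = RP. The ratio is $1-\varepsilon$ in convex obstacle-free spaces with arbitrary candidate positions, and among arbitrary obstacles when the candidate positions have bounded density. These results hold for every sensing range and decay rate, including regimes in which the total and elemental curvature bounds tend to $1-1/e$.

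## I. INTRODUCTION

Teams of sensing agents are used to monitor regions in which events occur at random. The optimal coverage problem asks where they should stand so that as many events as possible are detected. Its objective is not concave, and gradient-based and Voronoi-based methods [2], [3] generally find only local optima.

Sun, Cassandras and Meng [1] obtained a global guarantee by restricting the agents to finitely many positions. They proved that the objective is monotone submodular, so that the greedy algorithm attains $1-1/e$ of the optimum [4]. Using the total curvature $c$ of [5] and the elemental curvature $\alpha$ of [6], they raised this ratio to $\max\{T(c,N),E(\alpha,N)\}$, where
$$
T(c,N)=\frac{1-(1-c/N)^N}{c},\qquad E(\alpha,N)=1-\left(\frac{\alpha+\dots+\alpha^{N-1}}{1+\dots+\alpha^{N-1}}\right)^N .
$$
Later work certified the greedy solution through partial, greedy and extended greedy curvatures [7], [8]. With different algorithms, Sviridenko, Vondrák and Ward [9] reached $1-c/e-\varepsilon$, which is optimal for general submodular functions given by value queries; see also the survey [10]. However, a fine grid of positions drives $c$ to $1$, and the formula for $\alpha$ in [1] gives $1$ as soon as one event is out of range of one position. Both can happen in an empty rectangle.

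More is known when detection is deterministic. Building on Mustafa and Ray [11], Chaplick, De, Ravsky and Spoerhase [12] gave a polynomial-time approximation scheme (PTAS) for maximum coverage by disks. Jin et al. [13] treated freely placed shapes, and Bhore, Chan and Manurangsi [14] recently exceeded $1-1/e$ for further geometric families. These results concern unions of fixed shapes. In joint detection, many distant agents may together detect an event that each of them would almost certainly miss, and obstacles can make the sensing regions arbitrarily complicated.

Our goal is to determine how much of the curvature loss is unavoidable. We define a parameter $\kappa\le c$, which vanishes in the absence of occlusion, and attain the ratio $1-\kappa/e-\varepsilon$ (Theorem 1). A matching hardness result shows that no better function of $\kappa$ is possible (Theorem 2). We also obtain a guarantee relative to the optimum over all positions in the mission space (Corollary 2). These guarantees are for a new algorithm. Its output is never worse than the greedy solution, so every bound for that solution applies to it as well.

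The proof uses several established ideas: shifted grids [15], planar separators for covering problems [11], [12], separate treatment of the modular part of the objective [9], linear programming for coverage [16], the round-or-cut principle [17], and online gradient ascent [18]. Shifting by itself is suited to sparse positions and bounded range. The main work here is a decomposition, adapted to a fractional placement, that handles dense positions, long-range detection and occlusion together.

Sec. II formulates the problem. Sec. III states the new bound, proves its optimality and develops the decomposition. Sec. IV presents the algorithm and proves the bound. Sec. V applies it to particular mission spaces.

## II. OPTIMAL COVERAGE PROBLEM FORMULATION

We use the model of [1] with identical agents. The feasible space $F$ is a polygon $\Omega\subset\mathbb R^2$ with the interiors of polygonal obstacles removed. Two points see each other if the segment between them lies in $F$. Agents are placed on a set $F^D$ of $n\ge N$ *sites* in $F$, at most one per site. Distinct sites may share a location.

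An agent at $f$ detects an event at $x$ with probability
$$
p_x(f)=\begin{cases}g(\lambda\|x-f\|)&\text{if } \|x-f\|\le\delta \text{ and } f \text{ sees } x,\\0&\text{otherwise.}\end{cases}
$$
The decay rate $\lambda>0$ and the range $\delta\in(0,\infty]$ are part of the input. The *profile* $g:[0,\infty)\to[0,1]$ is fixed, continuous and nonincreasing, with $\int_0^\infty ug(u)\,du<\infty$. The exponential model of [1] is $g(u)=e^{-u}$. Any other fixed continuous nonincreasing sensing function of finite range is also included, by extending it continuously down to zero beyond its range.

We choose the unit of length so that $\min\{\delta,1/\lambda\}=1$. Then $\lambda\le1$, and
$$
p_x(f)\le g(\|x-f\|)\quad\text{whenever }\|x-f\|>1. \tag{1}
$$

Events are given as $M$ points $x\in F$ with weights $R_x\ge0$; Remark 1 treats event densities. For $S\subseteq F^D$, let
$$
P_x(S)=1-\prod_{f\in S}(1-p_x(f)),\qquad H(S)=\sum_xR_xP_x(S).
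$$
A set is *feasible* if it has at most $N$ sites. The problem is to maximize $H$ over feasible sets, and we denote the optimum by $H^*>0$. By [1, Theorem 1], $H$ is monotone submodular. Its total curvature is
$$
c=\max_{f:\,H(\{f\})>0}\left[1-\frac{H(F^D)-H(F^D\setminus\{f\})}{H(\{f\})}\right].
$$
We assume that $g$ and the elementary functions can be evaluated efficiently, and we do not track round-off errors.

## III. OCCLUSION CURVATURE APPLIED TO THE OPTIMAL COVERAGE PROBLEM

### A. Occlusion Curvature and Lower Bound

Let $D_x$ be the random set that contains each site $f$ independently with probability $p_x(f)$. Then $P_x(S)=\Pr[D_x\cap S\ne\emptyset]$.

**Definition 1:** An event $x$ is *obstructed* if some site within distance $\delta$ does not see it. The set of obstructed events is $U$. A *reference set of density $\Delta$* is a set $A\subseteq F^D$ with at most $\Delta$ sites in each cell of the unit square grid.

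All grid cells are half-open. The user may choose any reference set, for example the empty set or a coarse subgrid of $F^D$. Its sites need not be occupied.

**Definition 2:** Given $A$, let
$$
J(S)=\sum_{x\in U}R_x\Pr\big[D_x\cap S\neq\emptyset,\ |D_x|\ge2,\ D_x\cap A=\emptyset\big].
$$
The *occlusion curvature* $\kappa$ is the maximum of $J(S)/H(S)$ over feasible sets with $H(S)>0$.

Thus a detection counts toward $J$ only if the event is obstructed, a second site would also have detected it, and no reference site would have done so.

**Proposition 1:** For every reference set, $\kappa\le c$. If $U=\emptyset$ or $A=F^D$, then $\kappa=0$. If $U\neq\emptyset$, then $\kappa\le\max_{x\in U}(1-P_x(A))$.

*Proof:* Put $m_f=H(F^D)-H(F^D\setminus\{f\})=\sum_xR_x\Pr[D_x=\{f\}]$. Outcomes with $|D_x|=1$ do not contribute to $J$, so
$$
H(S)-J(S)\ge\sum_{f\in S}m_f\ge(1-c)\sum_{f\in S}H(\{f\})\ge(1-c)H(S).
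$$
The second claim is immediate. For the third, the probability in Definition 2 is at most $(1-P_x(A))P_x(S\setminus A)$, by independence. ∎

Our main result is the following.

**Theorem 1:** Fix $g$, $\Delta$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm which, given a coverage problem and a reference set of density $\Delta$, returns a feasible set $S$ with
$$
\mathbb E\,H(S)\ \ge\ H(O)-\frac{J(O)}{e}-\varepsilon H^*\quad\text{for every feasible }O. \tag{2}
$$
In particular,
$$
\mathbb E\,H(S)\ \ge\ \Big(1-\frac\kappa e-\varepsilon\Big)H^*.
$$
The set $S$ is always at least as good as the greedy solution. For $g(u)=e^{-u}$, the running time is $n^{\mathrm{poly}(\Delta,1/\varepsilon)}$ times a polynomial in the input size, uniformly in $\lambda$ and $\delta$.

The algorithm does not need to know $\kappa$. The proof is completed in Sec. IV.

**Remark 1** Suppose that events have a density $R$, so that $H$ and $J$ are integrals. Put $q(x)=\sum_fp_x(f)$ and $H_0=\int Rq\le nH^*$, and assume that we can evaluate $H_0$ and sample from $Rq/H_0$. Draw $M$ points and give a point $x$ the weight $H_0/(Mq(x))$. The probabilities defining $H$ and $J$ are at most $q(x)$. By Hoeffding's inequality and a union bound, $M=O(n^2\varepsilon^{-2}(n+\log(1/\varepsilon)))$ points preserve all values of both functions within $\varepsilon H^*$, with probability at least $1-\varepsilon$. Hence (2) holds for densities too, after rescaling $\varepsilon$.

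### B. Optimality of the Lower Bound

**Theorem 2:** Let $g(u)=e^{-u}$, $\kappa_0\in(0,1]$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm has expected ratio $1-\kappa_0/e+\varepsilon$ on all instances with $\kappa\le\kappa_0$.

*Proof:* We use Feige's theorem [19], whose construction has sets of equal size. For each $\zeta>0$, given $N$ and a family of subsets of size $m/N$ of an $m$-element universe, it is NP-hard to distinguish the following cases:

1. Some $N$ sets cover the universe.
2. No $N$ sets cover more than $(1-1/e+\zeta)m$ elements.

We add a modular term, as in [9], and realize the resulting instance with obstacles. Create a site for each set and an event of weight $1$ for each element. Give each site a private event of weight $w=(1-\kappa_0)m/((1-\zeta)\kappa_0N)$. Place the sites and the events at distinct points of two parallel segments inside a rectangle.

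A site should see exactly its private event and the elements of its set. For every other site–event pair, choose a point of the connecting segment that lies on no other such segment, and surround it with a small triangular obstacle. The triangles can be chosen disjoint from each other and from all other segments, with coordinates of polynomial length. Choose $\delta$ and $\lambda$ so that every visible pair has detection probability at least $1-\zeta$.

Each site collects at most $m/N$ from shared events and at least $(1-\zeta)w$ from its private event. Hence $\kappa\le c\le\kappa_0$ for every reference set. In the first case $H^*\ge(1-\zeta)m/\kappa_0$. In the second,
$$
H^*\le(1-1/e+\zeta)m+Nw\le\frac{(1-\kappa_0/e+\zeta)\,m}{(1-\zeta)\kappa_0}.
$$
For small $\zeta$, repeated runs of the supposed algorithm would distinguish the cases with one-sided error. ∎

### C. Decomposition of a Fractional Placement

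A *fractional placement* is a point of $\mathcal Y=\{y\in[0,1]^{F^D}:\sum_fy_f\le N\}$. For a set $W$ of sites, its *mass* and its *load* on an event $x$ are
$$
y(W)=\sum_{f\in W}y_f,\qquad \Lambda_x(W)=\sum_{f\in W}y_fp_x(f).
$$
We will divide the sites into groups of bounded mass that can be rounded independently. The first tool is proved in the Appendix.

**Lemma 1:** There is an absolute constant $C_0$ with the following property. Given $y\in\mathcal Y$, $W\subseteq F^D$, a finite family of closed disks and $\eta\in(0,1)$, one can find in polynomial time a partition of $W$ into groups of mass at most $C_0\eta^{-4}$, and sets $X,Q\subseteq W$ with $y(X)\le\eta N$ and $|Q|\le\eta^2N$, such that each given disk that misses $Q$ meets $W\setminus X$ in at most one group.

We now fix the parameters. We will prove (2) with $13\varepsilon$ in place of $\varepsilon$, and may assume that $1/\varepsilon\ge10$ is an integer. Put $\eta=\varepsilon^2$. Since $g$ is uniformly continuous, there is $\sigma>0$, with $1/\sigma$ an integer, such that
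$$
|g(u)-g(v)|\le\eta/2\quad\text{whenever }|u-v|\le2\sigma. \tag{3}
$$
Let $K=\Delta+\sigma^{-2}$, and choose an integer $d\ge2$ with $\int_{d/2}^\infty ug(u)\,du\le\eta^5/(1800K)$. Set
$$
\ell=d/\eta,\quad b_0=18K\ell^2/\eta^2,\quad b=\max\{b_0,C_0\eta^{-4}\},\quad k=\lceil b/\varepsilon\rceil,\quad \Gamma=25\sum_{j\ge1}jg(jd).
$$
The integral of $ug(u)$ over $[(j-\frac12)d,jd]$ is at least $jd^2g(jd)/4$. Thus $\Gamma\le100d^{-2}\int_{d/2}^\infty ug(u)\,du$, which gives
$$
b_0\Gamma\le\eta. \tag{4}
$$
These parameters depend only on $g$, $\Delta$ and $\varepsilon$. If $N<k/\varepsilon^2$, enumeration solves the problem exactly in polynomial time. We therefore assume $N\ge k/\varepsilon^2$.

Let $Z_0$ consist of the first $\lceil\varepsilon N\rceil$ sites chosen by the greedy algorithm, and put $\tau=H^*/(\varepsilon N)$. The marginal gain of any remaining site is at most each of these greedy gains, and hence at most $\tau$. For $Z\supseteq Z_0$, write $V=F^D\setminus Z$ and $\mu_x=R_x(1-P_x(Z))$. Then
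$$
H(Z\cup S)=H(Z)+\sum_x\mu_xP_x(S)\qquad(S\subseteq V), \tag{5}
$$
and submodularity gives
$$
\sum_x\mu_xp_x(f)\le\tau\quad(f\in V),\qquad \sum_x\mu_x\Lambda_x(W)\le\tau\,y(W)\quad(W\subseteq V). \tag{6}
$$
Note that $\eta N\tau=\varepsilon H^*$.

**Lemma 2:** Given $y\in\mathcal Y$, one can compute in polynomial time a set $Z\supseteq Z_0$ with $|Z|\le2\varepsilon N$, a partition of $V$ into groups of mass at most $b$, and a classification of the events as *discarded*, *local*, *diffuse* or *hard*, with the following properties.

(a) The discarded events have total $\mu$-weight at most $2\varepsilon H^*$.

(b) Each local event has a *core* $C_x$ that is a group or is empty. Each diffuse event has a core $C_x$ that is a union of singleton groups $\{f\}$ with $p_x(f)\le\eta$. Moreover,
$$
\sum_{x\text{ local or diffuse}}\mu_x\,\Lambda_x(V\setminus C_x)\min\{1,\Lambda_x(V)\}\le4\varepsilon H^*.
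$$

(c) Each hard event is obstructed and satisfies $\sum_{a\in A\cap V}p_x(a)\le\eta$.

*Proof:* **Choice of blocks.** Call a pair $(x,f)$ *near* if $\|x-f\|\le d$, and *far* otherwise. For $0\le j<1/\eta$, consider the tiling by square *blocks* with corners in $(jd,jd)+\ell\mathbb Z^2$. A near pair is *cut* if its points lie in different blocks. Each near pair is cut by at most two of these tilings.

Give each pair with $f\notin Z_0$ the weight $R_x(1-P_x(Z_0))y_fp_x(f)$. These weights sum to at most $N\tau$, by (6). Choose the tiling that minimizes the weight of the cut pairs. For any $Z\supseteq Z_0$, the load $\chi_x$ on $x$ from cut pairs with $f\in V$ then satisfies
$$
\sum_x\mu_x\chi_x\le2\eta N\tau. \tag{7}
$$

For a point $z$ and a block $B$, put $\gamma(z,B)=g(\max\{d,\operatorname{dist}(z,B)\})$. By (1), if $(x,f)$ is far, with $x\in B$ and $f\in B'$, then $p_x(f)$ is at most both $\gamma(f,B)$ and $\gamma(x,B')$. The $i$th ring around the block of $z$ has $8i$ blocks, each at distance at least $(i-1)\ell$ from $z$. Hence
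$$
\sum_B\gamma(z,B)\le9g(d)+\sum_{i\ge2}8i\,g((i-1)d)\le\Gamma. \tag{8}
$$

Call a block that contains a site or an event *busy* if its sites have mass greater than $b_0$, or if $\sum_fy_f\gamma(f,B)>\eta$. All other blocks are *quiet*. By (4) and (8), there are at most $N/b_0+N\Gamma/\eta\le2N/b_0$ busy blocks.

The *halo* is the union of the busy blocks and their eight neighbors. Its area is at most $18N\ell^2/b_0=\eta^2N/K$. It therefore contains at most $\eta^2N$ reference sites and at most $\eta^2N$ cells of the grid of side $\sigma$. Let $Z$ consist of $Z_0$ and the reference sites in the halo. Then $|Z|\le\varepsilon N+1+\eta^2N\le2\varepsilon N$.

**Quiet blocks.** The sites of $V$ in a quiet block form one group. Every event in the block is local, with this group as its core. Its load from far pairs is at most $\eta$, since the block is quiet.

**Obstructed events in busy blocks.** These are the hard events. Every site of $A\cap V$ is outside the halo, and so is far from them. A block contains at most $\Delta\ell^2\le b_0$ reference sites. Thus (8) and (4) prove (c).

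**Unobstructed events in busy blocks.** The load on such an event from far sites in quiet blocks is at most $b_0\Gamma\le\eta$. Let $W$ be the set of sites of $V$ in busy blocks. In each of two cases we partition $W$ and define sets $X,Q\subseteq V$ with $y(X)\le\eta N$ and $|Q|\le\eta^2N$. An unobstructed event $x$ in a busy block is discarded if $p_x(q)\ge\eta/2$ for some $q\in Q$. By (6), the discarded weight is at most $2|Q|\tau/\eta\le2\eta N\tau$, which proves (a).

*Case 1: $\delta<\infty$ and $g(\lambda\delta)\ge\eta/2$.* Apply Lemma 1 to $W$ and the disks of radius $\delta$ around the events. An unobstructed event is detected with probability at least $\eta/2$ by every site in its disk. If it is not discarded, its disk therefore misses $Q$, and all sites of $W\setminus X$ that can detect it lie in one group. Declare the event local, with that group as its core.

*Case 2: $\delta=\infty$ or $g(\lambda\delta)<\eta/2$.* Split $W$ into singletons and put $X=\emptyset$. Let $Q$ contain one site of $V$ from each cell of side $\sigma$ in the halo that has one.

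Suppose that $x$ is unobstructed, lies in a busy block, and has $p_x(f)>\eta$ for some $f\in W$. The site $q\in Q$ in the cell of $f$ satisfies $g(\lambda\|x-q\|)>\eta/2$, by (3). The case assumption gives $\|x-q\|<\delta$. As $x$ is unobstructed, $p_x(q)>\eta/2$, so $x$ is discarded. The remaining events can therefore be declared diffuse, with core $W$.

Every local or diffuse event now satisfies
$$
\Lambda_x(V\setminus C_x)\le\chi_x+\Lambda_x(X)+\eta.
$$
The sum in (b) is thus at most $\sum_x\mu_x(\chi_x+\Lambda_x(X)+\eta\Lambda_x(V))$. By (6) and (7), this is at most $4\eta N\tau$. ∎

### D. Detection Probability under Independent Rounding

Fix $y$ and the decomposition of Lemma 2. A random set $S\subseteq V$ is *admissible* if its intersections $S_G$ with the groups $G$ are independent and $\Pr[f\in S]\le y_f$, with equality for singleton groups.

For a hard event, write $D=D_x\cap V$ and define
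$$
J_x(S)=\Pr[D\cap S\ne\emptyset,\ |D|\ge2,\ D\cap A=\emptyset].
$$
For other events put $J_x=0$. Each $J_x$ is monotone and subadditive. Let $w_x=J_x(V)$ and $\rho=1-1/e$.

**Lemma 3:** There are efficiently computable numbers $u_x\ge0$ and nonnegative subadditive set functions $v_x$, with $v_x(\emptyset)=0$, such that
$$
P_x(S)\le u_x+v_x(S)+J_x(S)\qquad\text{for all }S\subseteq V. \tag{9}
$$
Moreover, there are errors $e_x\geq 0$ with $\sum_x\mu_xe_x\le7\varepsilon H^*$ such that every admissible $S$ satisfies
$$
\mathbb EP_x(S)\ge u_x+\sum_G\mathbb Ev_x(S_G)+\rho\min\Big\{w_x,\sum_G\mathbb EJ_x(S_G)\Big\}-e_x. \tag{10}
$$

*Proof:* **Discarded events.** Take $u_x=e_x=1$ and $v_x=0$.

**Local and diffuse events.** Let $q_0=\mathbb EP_x(S\cap C_x)$, and let $q_1,q_2,\dots$ be the values $\mathbb EP_x(S_G)$ for the groups outside the core. Each of these is at most the corresponding load. By independence, $\mathbb EP_x(S)=1-\prod_i(1-q_i)$. This is at least $q_0$, and also at least $\sum_iq_i-\sum_{i<j}q_iq_j$. Hence
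$$
\mathbb EP_x(S)\ge\sum_iq_i-e'_x,\qquad e'_x=\Lambda_x(V\setminus C_x)\min\{1,\Lambda_x(V)\}. \tag{11}
$$
For a local event, take $u_x=0$, $v_x=P_x$ and $e_x=e'_x$.

For a diffuse event, put $\omega_f=-\ln(1-p_x(f))\le(1+\eta)p_x(f)$ for $f\in C_x$, and let $t=\sum_{f\in C_x}y_f\omega_f$. Take
$$
u_x=1-e^{-t}-te^{-t},\qquad v_x(S)=e^{-t}\sum_{f\in S\cap C_x}\omega_f+P_x(S\setminus C_x).
$$
Subadditivity of $P_x$ and the tangent bound for $s\mapsto1-e^{-s}$ at $t$ give (9). Since the core consists of singleton groups,
$$
u_x+\sum_G\mathbb Ev_x(S_G)=1-e^{-t}+\sum_{i\ge1}q_i
$$
and
$$
q_0=1-\prod_{f\in C_x}(1-y_fp_x(f))\ge1-e^{-\Lambda_x(C_x)}\ge1-e^{-t}-\eta\Lambda_x(V).
$$
Together with (11), these give (10) with $e_x=e'_x+\eta\Lambda_x(V)$.

**Hard events.** The difference $I_x(S)=P_x(S)-J_x(S)$ is the probability that $D$ meets $S$ and either $|D|=1$ or $D$ meets $A$. Take $u_x=0$ and $v_x(S)=\sum_{f\in S}I_x(\{f\})$. The union bound gives (9). For every fixed $S$,
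$$
\begin{aligned}
v_x(S)-I_x(S)&=\mathbb E\big[(|D\cap S|-1)^+\,\mathbf 1\{D\cap A\ne\emptyset\}\big]\\
&\le\sum_{f\in S}\ \sum_{a\in (A\cap V)\setminus\{f\}}p_x(f)p_x(a)\ \le\ \eta\sum_{f\in S}p_x(f),
\end{aligned}
$$
by Lemma 2(c). Thus (10) holds with $e_x=\eta\Lambda_x(V)$, provided that
$$
\mathbb EJ_x(S)\ge\rho\min\Big\{w_x,\sum_G\mathbb EJ_x(S_G)\Big\}. \tag{12}
$$

To prove (12), assume $w_x>0$, put $D'=D\setminus A$, and let
$$
\varphi(S)=1-J_x(S)/w_x=\Pr\big[D'\cap S=\emptyset\ \big|\ |D'|\ge2\big].
$$
Take disjoint sets $S_1,S_2$. Let $\xi_1,\xi_2,\xi_0$ count the members of $D'$ in $S_1$, in $S_2$ and elsewhere. These counts are independent. Put $\theta(j)=\Pr[\xi_0\ge j]$. Conditioning on the first site counted by $\xi_0$ shows that $\theta(2)\le\theta(1)^2$. Consequently,
$$
\theta(2)\,\theta(2-\xi_1-\xi_2)\le\theta(2-\xi_1)\,\theta(2-\xi_2).
$$
Indeed, equality holds if $\xi_1=0$ or $\xi_2=0$. Otherwise the left side is $\theta(2)$ and the right side is at least $\theta(1)^2$.

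Taking expectations and multiplying by $\Pr[\xi_1=0]\Pr[\xi_2=0]/\Pr[|D'|\ge2]^2$ yields $\varphi(S_1\cup S_2)\le\varphi(S_1)\varphi(S_2)$. For admissible $S$, it follows that
$$
\mathbb E\varphi(S)\le\prod_G\mathbb E\varphi(S_G)\le\exp\Big(-\frac1{w_x}\sum_G\mathbb EJ_x(S_G)\Big).
$$
Since $1-e^{-s}\ge\rho\min\{1,s\}$, this proves (12).

Finally, Lemma 2(a), Lemma 2(b) and (6) bound $\sum_x\mu_xe_x$ by $(2+4+1)\varepsilon H^*$. ∎

## IV. GREEDY-PRICING ALGORITHM

The decomposition depends on $y$, so it does not provide a single relaxation to optimize. Instead, for each $y$ we compute a placement and a vector of site prices. Either the placement is good, or the prices point from $y$ toward a better solution.

A *configuration* is a nonempty subset $T$ of one group with $|T|\le k$. Put $u=\sum_x\mu_xu_x$ and $v=\sum_x\mu_xv_x$. Consider the linear program
$$
\begin{aligned}
\nu=\max_{\pi,z\ge0}\quad&\sum_T\pi_Tv(T)+\rho\sum_x\mu_xz_x\\
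\text{s.t.}\quad&\sum_{T\subseteq G}\pi_T\le1\quad\text{for each group }G,\\
&\sum_{T\ni f}\pi_T\le y_f\quad\text{for each }f\in V,\\
&z_x\le w_x,\quad z_x\le\sum_T\pi_TJ_x(T)\quad\text{for each event }x.
\end{aligned} \tag{13}
$$
It has at most $(n+1)^k+M$ variables. Write $h=H(F^D)\le nH^*$ and $\Psi(O)=H(O)-J(O)/e$.

**Lemma 4:** Given $y\in\mathcal Y$, one can in polynomial time compute prices $a\in[0,h]^{F^D}$ and sample a feasible set $S$ such that, for every feasible $O$,
$$
\mathbb EH(S)\ge\Psi(O)-a\cdot(\mathbf 1_O-y)-12\varepsilon H^*.
$$

*Proof:* **The placement.** Take an optimal solution of (13). For each singleton group, raise $\pi_{\{f\}}$ to $y_f$, which preserves feasibility and optimality. Independently in each group, choose configuration $T$ with probability $\pi_T$, and nothing with the remaining probability. The union $S'$ is admissible. With $\Phi=H(Z)+u+\nu$, equations (5) and (10) give
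$$
\mathbb EH(Z\cup S')\ge\Phi-7\varepsilon H^*.
$$

Let $m=|Z\cup S'|$. If $m\le N$, set $S=Z\cup S'$. Otherwise let $S$ be a uniformly random $N$-element subset of $Z\cup S'$. In that case submodularity gives
$$
H(Z\cup S')\le\frac mN\,\mathbb E[H(S)\mid S']\le\mathbb E[H(S)\mid S']+\frac{m-N}{N}H^*.
$$
The groups contribute independently, and each contributes at most $k$ sites. Hence $\mathbb E|S'|\le N$ and $\operatorname{Var}|S'|\le kN$, so that $\mathbb E(m-N)^+\le2\varepsilon N+\sqrt{kN}\le3\varepsilon N$. Therefore
$$
\mathbb EH(S)\ge\Phi-10\varepsilon H^*. \tag{14}
$$
In particular, $\nu\le\Phi\le2H^*$.

**The prices.** Linear programming duality gives nonnegative numbers $\beta_G,a'_f,s_x,t_x$ such that $s_x+t_x\ge\rho\mu_x$,
$$
v(T)+\sum_xt_xJ_x(T)\le\beta_G+\sum_{f\in T}a'_f\quad\text{for each configuration }T\subseteq G, \tag{15}
$$
and
$$
\nu=\sum_G\beta_G+\sum_{f\in V}a'_fy_f+\sum_xs_xw_x.
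$$
Set $a_f=\min\{h,\,a'_f+\beta_G/k\}$ for $f\in G$, and $a_f=0$ for $f\in Z$. Let
$$
a_0=H(Z)+u+\sum_G\beta_G+\sum_xs_xw_x\ge0.
$$
Since $y(G)/k\le\varepsilon$,
$$
a_0+a\cdot y\le\Phi+\varepsilon\nu\le\Phi+2\varepsilon H^*. \tag{16}
$$

We claim that
$$
\Psi(O)\le a_0+a\cdot\mathbf 1_O. \tag{17}
$$
If some $f\in O$ has $a_f=h$, this follows from $\Psi(O)\le h$. Otherwise put $O'=O\setminus Z$. For a hard event, $(1-P_x(Z))J_x(O')$ is the probability that $D_x$ misses $Z\cup A$, meets $O'$, and has at least two members. Hard events are obstructed, so $\sum_x\mu_xJ_x(O')\le J(O)$. Monotonicity, (5) and (9) now give
$$
\begin{aligned}
\Psi(O)&\le H(Z)+u+v(O')+\rho\sum_x\mu_xJ_x(O')\\
&\le H(Z)+u+\sum_xs_xw_x+v(O')+\sum_xt_xJ_x(O').
\end{aligned}
$$
Split each $O'\cap G$ into at most $1+|O'\cap G|/k$ configurations. Subadditivity of $v$ and $J_x$, followed by (15) for each configuration, proves (17). The lemma follows from (14), (16) and (17). ∎

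**Algorithm 1: Greedy-Pricing Algorithm**

1. If $N<k/\varepsilon^2$, return an optimal set found by enumeration.
2. Compute the greedy solution and its prefix $Z_0$. Set $I=n^4/\varepsilon^2$, $\zeta=1/(h\sqrt I)$ and $y^1=0$.
3. For $i=1,\dots,I$, apply Lemma 4 to $y^i$ to obtain $S^i$ and $a^i$. Let $y^{i+1}$ be the Euclidean projection of $y^i+\zeta a^i$ onto $\mathcal Y$.
4. Return the best of $S^1,\dots,S^I$ and the greedy solution.

*Proof of Theorem 1:* Fix a feasible set $O$. We use the regret argument of [18]. Projection does not increase the distance to $\mathbf 1_O\in\mathcal Y$, so
$$
\|y^{i+1}-\mathbf 1_O\|^2\le\|y^i-\mathbf 1_O\|^2-2\zeta\,a^i\cdot(\mathbf 1_O-y^i)+\zeta^2nh^2.
$$
Summing over $i$ gives
$$
\frac1I\sum_{i=1}^Ia^i\cdot(\mathbf 1_O-y^i)\le\frac{n}{2\zeta I}+\frac{\zeta nh^2}{2}=\frac{nh}{\sqrt I}\le\varepsilon H^*.
$$
The value of the output is at least the average of the values $H(S^i)$. By Lemma 4, its expectation is at least $\Psi(O)-13\varepsilon H^*$. Rescaling $\varepsilon$ proves (2). For an optimal $O$ we have $J(O)\le\kappa H^*$, which gives the stated ratio.

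Each step takes $n^{O(k/\varepsilon^2)}$ times a polynomial in the input size. For $g(u)=e^{-u}$ we may take $\sigma=\eta/4$ and $d=O(\log(K/\eta))$, so $k$ is polynomial in $\Delta$ and $1/\varepsilon$. ∎

## V. RESULTS FOR PARTICULAR MISSION SPACES

Theorem 1 and Proposition 1 immediately give the following guarantees.

**Corollary 1:** For every fixed profile and $\varepsilon>0$, the expected ratio $1-\varepsilon$ is attainable in polynomial time in each of these settings:

1. No event is obstructed, as in a convex mission space without obstacles. The sites and events are otherwise arbitrary.
2. Each unit cell contains a bounded number of sites. The obstacles and events are arbitrary.

For arbitrary sites and obstacles, suppose that a given reference set of bounded density would miss each obstructed event with probability at most $q$. Then the expected ratio $1-\min\{c,q\}/e-\varepsilon$ is attainable in polynomial time.

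**Remark 2** The expression $\alpha=1-\min_{x,f}p_x(f)$ used in [1] is less than $1$ only if every site sees every event. Thus, whenever that elemental curvature bound improves on the classical greedy bound, Corollary 1 gives $1-\varepsilon$.

We next allow agents to stand anywhere in $F$, possibly at the same point. This is the problem addressed by the greedy-gradient algorithm of [1], whose guarantee refers only to the discrete optimum.

**Corollary 2:** Let $g(u)=e^{-u}$, and fix $\Delta_0$ and $\varepsilon>0$. Suppose that there are finitely many events, and that the part of $F$ in each unit cell is given as a union of at most $\Delta_0$ convex sets. Then a randomized polynomial-time algorithm attains, in expectation, $1-\varepsilon$ times the optimum $H^*_F$ over all placements in $F$.

*Proof:* Assume $\varepsilon<1$ and put $\theta=\varepsilon/(NM)$. Draw the edges of $\Omega$ and of the obstacles. For each event, draw the boundary of its visibility region, its range circle, and the circles of radius $j\varepsilon/\lambda$ for $1\le j\le\lceil\varepsilon^{-1}\ln(1/\theta)\rceil$. The resulting arrangement has polynomial size. On each face in $F$, of any dimension, each $p_x$ either stays at most $\theta$ or varies by a factor of at most $e^\varepsilon$. Put $N$ sites at one point of each such face.

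Consider an optimal placement. Ignoring detection probabilities of at most $\theta$ loses at most $N\theta\sum_xR_x\le\varepsilon\max_xR_x\le\varepsilon H^*_F$. Moving each agent to a site in its face multiplies the other probabilities by at least $e^{-\varepsilon}$. The function $s\mapsto1-\prod_i(1-sp_i)$ is concave on $[0,1]$ and vanishes at $0$, so the joint probabilities are also multiplied by at least $e^{-\varepsilon}$. Hence the discrete optimum is at least $(1-2\varepsilon)H^*_F$.

To construct a reference set, split the given convex sets along the grid of side $1/2$. In each piece that contains events, add $\lceil e\ln(1/\varepsilon)\rceil$ reference sites at one of them. This set has density at most $4\Delta_0\lceil e\ln(1/\varepsilon)\rceil$. Each reference site detects every event in its piece with probability at least $1/e$, so $1-P_x(A)\le\varepsilon$ for all $x$. Proposition 1 gives $\kappa\le\varepsilon$. Apply Theorem 1 and rescale $\varepsilon$. ∎

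## VI. CONCLUSION AND FUTURE WORK

For planar coverage with joint detection, the total curvature in the guarantee $1-c/e$ can be replaced by the occlusion curvature $\kappa\le c$, and the resulting ratio is optimal as a function of $\kappa$ unless NP = RP. In the absence of occlusion, overlapping sensing regions force no constant loss.

The exponent in the running time is large, so the result settles the attainable ratio without yet giving a practical replacement for the greedy algorithm. It remains open whether the exponent can be made independent of $\varepsilon$, and whether the same guarantee holds for heterogeneous agents or for a distributed algorithm.

## APPENDIX: PROOF OF LEMMA 1

We use two published results, both of which have polynomial-time constructions.

- Every finite planar point set has a subset of size $O(1/\epsilon)$ that meets every disk containing at least an $\epsilon$-fraction of the points [20].
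- For every $r\geq 1$, deleting $O(t/\sqrt r)$ vertices from a planar graph with $t$ vertices leaves components of at most $r$ vertices [21].

By slightly enlarging the given disks and perturbing the sites, we may assume that the sites have distinct locations, without changing any incidence. Round the masses up to multiples of $1/n$ and replicate the points accordingly. The first result gives a set $Y\subseteq W$ of size $O(N)$ that meets every disk, open or closed, of mass greater than $1$.

Add three auxiliary points, outside all the given disks, whose triangle contains $W$ in its interior. Take a Delaunay triangulation of $Y$ and these points. It has $O(N)$ triangles. Each open circumdisk misses $Y$ and so has mass at most $1$. Apart from its three vertices, a closed triangle lies in its open circumdisk, so it has mass at most $4$.

The adjacency graph of the triangles is planar, with maximum degree $3$. Apply the second result, deleting the edges incident to the separator vertices instead of the vertices themselves. For a suitable $r=O(\eta^{-4})$, this marks at most $\eta^2N/2$ edges of the triangulation and leaves components of at most $r$ triangles. Assign each site to one closed triangle containing it, and group the sites by component. Every group has mass at most $4r$.

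Let $Q$ consist of the sites that are endpoints of marked edges. For each marked edge, choose the open circumdisk of one adjacent triangle, and let $X$ consist of the sites of $W$ in the chosen circumdisks. Then $|Q|\le\eta^2N$ and $y(X)\le\eta N$.

Let $B$ be a given disk that misses $Q$, and let $f,f'\in B\cap(W\setminus X)$. Consider a marked edge $qq'$ with chosen circumdisk $B'$. For a disk with center $o$ and radius $s$, define the power of a point $z$ to be $\|z-o\|^2-s^2$. The power with respect to $B$ minus the power with respect to $B'$ is an affine function of $z$. It is positive at $q$ and $q'$, which lie outside $B$ and on the boundary of $B'$. It is nonpositive at $f$ and $f'$, which lie in $B$ and outside $B'$. Hence the segments $ff'$ and $qq'$ are disjoint.

The segment $ff'$ thus avoids every marked edge, including its endpoints. All triangles that meet it belong to one component, so $f$ and $f'$ lie in the same group. ∎

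## REFERENCES

[1] X. Sun, C. G. Cassandras, and X. Meng, "A submodularity-based approach for multi-agent optimal coverage problems," arXiv:1708.04201, 2017.

[2] M. Zhong and C. G. Cassandras, "Distributed coverage control and data collection with mobile sensor networks," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[3] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, 2004.

[4] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[5] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

[6] Z. Wang, B. Moran, X. Wang, and Q. Pan, "Approximation for maximizing monotone non-decreasing set functions with a greedy method," *J. Combinatorial Optimization*, vol. 31, 2016.

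[7] S. Welikala, C. G. Cassandras, H. Lin, and P. J. Antsaklis, "A new performance bound for submodular maximization problems and its application to multi-agent optimal coverage problems," *Automatica*, vol. 144, 2022.

[8] S. Welikala and C. G. Cassandras, "Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms," arXiv:2403.14028, 2024.

[9] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Mathematics of Operations Research*, vol. 42, 2017.

[10] S. Dutta, B. Gharesifard, and S. L. Smith, "Submodular optimization with applications to decision and control," arXiv:2606.10192, 2026.

[11] N. H. Mustafa and S. Ray, "Improved results on geometric hitting set problems," *Discrete & Computational Geometry*, vol. 44, 2010.

[12] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," arXiv:1607.06665, 2016.

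[13] K. Jin, J. Li, H. Wang, B. Zhang, and N. Zhang, "Linear time approximation schemes for geometric maximum coverage," arXiv:1702.01836, 2017.

[14] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160, 2026.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[16] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Combinatorial Optimization*, vol. 8, 2004.

[17] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

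[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[20] J. Matoušek, R. Seidel, and E. Welzl, "How to net a lot with little: Small ε-nets for disks and halfspaces," in *Proc. Symposium on Computational Geometry*, 1990.

[21] G. N. Frederickson, "Fast algorithms for shortest paths in planar graphs, with applications," *SIAM J. Computing*, vol. 16, 1987.
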